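\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Neyman-Pearson classification:\\ the sample size requirement for structured Gaussian models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Neyman-Pearson classifier must have type I error at most $\alpha$ with probability $1-\delta$. A parametric threshold can meet this constraint with very few class $0$ observations, but the classifier may then have no power. We determine how many class $0$ observations are needed to also reach type II error $\beta$ in quadratic discriminant analysis. Both means and both covariance matrices are unknown, with eigenvalues in a known interval $[1/\kappa,\kappa]$. The pair $\theta$ of differences in mean and covariance lies in a compact set $\Theta$, which is arbitrary apart from a matching spectral bound. Let $\alpha,\beta\le1/8$, $\delta\le1/4$ and $L=\log\{1/(\alpha\beta)\}$. The requirement is the smallest $n$ such that $\E\exp\{n(\ip{\theta}{\theta'}-L)\}\ge1/\delta$ for independent draws $\theta,\theta'$ from every prior on $\Theta$. This holds up to $\kappa$-dependent factors in $n$ and in $L$, and an additive term logarithmic in the radius of $\Theta$. The proof rests on two comparison theorems, each valid up to a constant factor in the sample size and a logarithmic additive term. First, for every compact structure, nearly any separation that can be learned under white Gaussian noise can be learned under unknown sub-Gaussian noise with a density. Second, under the spectral bound and for every prior, the Kullback-Leibler divergence of a Gaussian sample from pure noise matches that of its mean and covariance observed in white noise. The results are information-theoretic, and our classifier is not computationally efficient.
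\end{abstract}

\section{Introduction}

In many binary classification problems, one of the two mistakes is much more serious than the other. The Neyman-Pearson (NP) paradigm \cite{CHHS,SN} labels as class $0$ the class that must not be missed. It seeks a small type II error among classifiers whose type I error is at most $\alpha$. Because a classifier is trained on random data, the constraint is imposed with probability $1-\delta$. Class $0$ is often a rare disease, so the number of class $0$ observations decides whether such a classifier can be built.

The distribution-free umbrella algorithm of Tong, Feng and Li \cite{TFL} needs a left-out class $0$ sample whose size $n$ satisfies
\begin{equation}\label{eq:umbrella}
(1-\alpha)^{-n}\ge 1/\delta .
\end{equation}
Tong, Xia, Wang and Feng \cite{TXWF} removed this requirement under the linear discriminant analysis (LDA) model by using a parametric threshold. They named quadratic discriminant analysis (QDA) and heavy-tailed data as directions for further work. Wang, Xia, Bao and Tong \cite{WXBT} later removed sample splitting for LDA in dimensions below the sample size. However, a parametric threshold can stay valid simply by being conservative, so a sample size requirement returns once we ask for power. In high dimensions it depends on what is known about the difference between the classes. The general question is what replaces \eqref{eq:umbrella} in a parametric model.

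For the classical misclassification error, such questions have been answered one structure at a time. Examples are rare and weak mean differences \cite{IPT,DJ}, sparse LDA \cite{CZ19} and sparse QDA \cite{CZ21}. The related problem of likelihood-free testing has been solved in white noise for ellipsoids and $\ell_p$ bodies \cite{GP,JP}. A standard source of lower bounds is the second moment $\E e^{n\ip{\theta}{\theta'}}$ of a mixture likelihood ratio \cite{IS}. For detecting a shift in white Gaussian noise, the smallest second moment is comparable with the Hellinger affinity for general sets of shifts \cite[Theorem 2]{Blocks}. That result is the closest to ours in generality. It concerns a completely known noise law. In discriminant analysis the covariance matrices are unknown, cannot be estimated from so few observations, and may themselves carry the signal.

In this work we answer the question for the QDA model with eigenvalues in $[1/\kappa,\kappa]$. Let $\theta$ collect the differences between the class means and between the class covariances. Suppose that $\theta$ lies in a compact set $\Theta$ compatible with the eigenvalue bounds. For $\alpha,\beta\le1/8$ and $\delta\le1/4$, the parametric counterpart of \eqref{eq:umbrella} is
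\begin{equation}\label{eq:informal}
\min_{\pi}\ \E_{\theta,\theta'\sim\pi}\exp\{n(\ip{\theta}{\theta'}-L)\}\ge1/\delta,\qquad L=\log\frac1{\alpha\beta},
\end{equation}
where $\beta$ is the target type II error and $\pi$ ranges over priors on $\Theta$. Theorem \ref{thm:main} shows that \eqref{eq:informal} is necessary and sufficient, up to $\kappa$-dependent factors in $n$ and $L$ and an additive logarithmic term. No sparsity, convexity or symmetry of $\Theta$ is assumed, and the constants do not depend on the dimension. Necessity holds even if the class $1$ distribution is known. Sufficiency needs no more observations from class $1$ than from class $0$.

The two halves of the proof are comparison theorems of independent interest. Theorem \ref{thm:score} shows that the white noise second moment governs what can be learned under any dominated family of noise laws with a suitable exponential moment bound. A version for heavy tails is included, with a constant that depends on the radius of $\Theta$. Theorem \ref{thm:compare} compares, for every prior within the spectral bounds, a Gaussian sample with a white noise observation of its mean and covariance. These are the Wishart and Wigner models of random matrix theory. They were previously compared when the sample size is much larger than the cube of the dimension \cite{BDER}, or by reductions for spiked structures \cite{BH}.

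Both proofs attach an auxiliary white noise observation to the data and then exchange its signal-to-noise ratio for real observations, one at a time. Interpolation with a Gaussian side channel is familiar in Bayesian inference \cite{BM}. We also borrow the mutual information bound on selection bias of Russo and Zou \cite{RZ}, and a Stein kernel calculation of Ledoux, Nourdin and Peccati \cite{LNP}. The new step is to carry out the exchange for an arbitrary prior, whose posterior may change abruptly after a single observation.

Section 2 fixes the model. Section 3 constructs the classifier and proves its type I error control. Section 4 gives the comparison with white noise and the main theorem. Section 5 contains consequences and an example, and Section 6 discusses limitations. Standard tools and the longer proofs are in the appendices.

\section{Notations and model setup}

Let $P_j=\N(\mu^j,\Sigma^j)$ be the law of the features $X\in\R^d$ in class $j\in\{0,1\}$. A classifier $\phi:\R^d\to\{0,1\}$ has type I error $R_0(\phi)=P_0(\phi=1)$ and type II error $R_1(\phi)=P_1(\phi=0)$. Fix $\kappa\ge1$. We call $(P_0,P_1)$ \emph{admissible} if $\kappa^{-1}I\preceq\Sigma^j\preceq\kappa I$ for $j=0,1$. The signal is
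\[
\theta=(\mu,A)=(\mu^0-\mu^1,\ \Sigma^0-\Sigma^1),\qquad \ip{\theta}{\theta'}=\mu^\top\mu'+\tr(AA').
\]
We write $|\cdot|$ for Euclidean norms, including the one just defined. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. The standard Gaussian measure on any Euclidean space is $\gamma$, and $\Phi$ is the standard normal distribution function. Kullback-Leibler divergence is $\KL$ and mutual information is $\mathcal I$.

Prior knowledge is a nonempty compact set
\begin{equation}\label{eq:Theta}
\Theta\subset\{(\mu,A):\ A=A^\top,\ \kappa^{-1}I\preceq I+A\preceq\kappa I\},\qquad r=\max_{\theta\in\Theta}|\theta| .
\end{equation}
The inclusion says that every $\theta\in\Theta$ can occur when $P_1=\gamma$. It implies $\|A\|\le\kappa$ on the convex hull $\conv\Theta$. LDA with an unknown covariance matrix is the case where $A=0$ throughout $\Theta$.

\begin{definition}[sample size requirement]\label{def:N}
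Let $N^*=N^*(\Theta,\kappa,\alpha,\beta,\delta)$ be the smallest $N_0$ for which some procedure, possibly randomized, turns $N_0$ class $0$ observations and some number of class $1$ observations into a classifier $\hat\phi$ with the following properties.
\begin{enumerate}
\item[(I)] $\p\{R_0(\hat\phi)>\alpha\}\le\delta$ for every admissible pair.
\item[(II)] $\p\{R_1(\hat\phi)>\beta\}\le\delta$ for every admissible pair with $\theta\in\Theta$.
\end{enumerate}
\end{definition}

All observations are independent. Type I error control is required even when the structural assumption is wrong. The infimum of an empty set is $\infty$.

\begin{definition}[energy and critical size]
For a compact subset $\Theta$ of any Euclidean space, a prior $\pi$ on $\Theta$ and $t,x>0$, put
\[
\mathcal E_t(\pi)=\iint e^{t\ip{\theta}{\theta'}}d\pi(\theta)\,d\pi(\theta'),\qquad \ell(t)=\min_\pi\log\mathcal E_t(\pi),
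\]
\[
\tau(x)=\inf\{t>0:\ \ell(t)\ge tx+\log(1/\delta)\}.
\]
\end{definition}

The minimum exists by compactness. The function $\ell$ is continuous, and $\ell(t)/t$ is nondecreasing by Jensen's inequality. Hence the inequality that defines $\tau(x)$ holds for all $t\ge\tau(x)$, and \eqref{eq:informal} reads $n\ge\tau(L)$.

\section{Constructing a QDA-based NP classifier}

The classifier uses $4m$ observations from class $0$ and $3m$ from class $1$. We estimate $\theta$ from $2m$ observations of each class, and center the scoring function with $m$ more of each class. The last $m$ class $0$ observations are left out for the threshold. We need the following standard bound.

\begin{lemma}\label{lem:quad}
Let $X\sim\N(a,\Sigma)$ with $\Sigma\preceq\kappa I$. Let $q$ be a quadratic polynomial with Hessian $2B$, and put $V=\|B\|_F^2+|\nabla q(a)|^2$. If $2\kappa\|B\|<1$, then
\begin{equation}\label{eq:mgf}
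\log\E e^{q(X)-\E q(X)}\le\frac{\kappa^2V}{1-2\kappa\|B\|}.
\end{equation}
If instead $\|B\|\le\kappa$, and $\bar q$ is the average of $m$ independent copies of $q(X)$, then for either sign and all $x>0$,
\begin{equation}\label{eq:bern}
\p\{\pm(\bar q-\E q(X))\ge\omega(V,x)\}\le e^{-mx},\qquad \omega(V,x)=2\kappa\sqrt{Vx}+2\kappa^2x .
\end{equation}
\end{lemma}

\begin{proof}
Diagonalizing $\Sigma^{1/2}B\Sigma^{1/2}$ gives $q(X)-\E q(X)=\sum_i\{g_iG_i+b_i(G_i^2-1)\}$ with independent standard normal $G_i$. Here $|b_i|\le\kappa\|B\|$ and $\sum_i(g_i^2+b_i^2)\le\kappa^2V$. The $i$th term contributes
\[
\frac{g_i^2}{2(1-2b_i)}-b_i-\tfrac12\log(1-2b_i)\le\frac{g_i^2+b_i^2}{1-2|b_i|}
\]
to the left side of \eqref{eq:mgf}. Applying \eqref{eq:mgf} to multiples of $q$ gives \eqref{eq:bern} by Bernstein's argument \cite[Section 2.4]{BLM}.
\end{proof}

\subsection{Estimating $\theta$}\label{sec:est}

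In this subsection, $\Theta$ is any compact set of radius $r=\max_\Theta|\theta|$ in a Euclidean space, and the data need not be Gaussian. We measure an estimate by its \emph{gain}
\[
\Gamma(\hat\theta,\theta)=2\ip{\hat\theta}{\theta}-|\hat\theta|^2=|\theta|^2-|\hat\theta-\theta|^2 .
\]
If $\Gamma\ge\rho^2>0$, then $\ip{\hat\theta}{\theta}\ge\rho|\hat\theta|$, so the direction of $\hat\theta$ captures a separation $\rho$. Classification often succeeds when $\rho$ is far smaller than $|\theta|$. A bound on $|\hat\theta-\theta|^2$ that is sharp only up to a constant factor cannot detect this.

\begin{assumption}\label{as:noise}
$\mathcal P$ is a family of laws of a random vector $W$, dominated by a $\sigma$-finite measure, and each $P\in\mathcal P$ has a parameter $\theta(P)\in\Theta$. There are $v>0$ and a measurable function $f$ such that, for both signs,
\[
\log\E_P\exp\big[\pm\{f(b,W)-\ip{b}{\theta(P)}\}\big]\le v|b|^2/2
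\]
for all $P\in\mathcal P$ and all $b\in\lambda\conv\Theta$ with $0\le\lambda\le1/v$.
\end{assumption}

\begin{example}[QDA]\label{ex:qda}
Let $\Theta$ satisfy \eqref{eq:Theta}. Let $W$ consist of two observations $X^j,\tilde X^j$ from each class of an admissible pair with $\theta\in\Theta$. Put $S=(X^0+\tilde X^0-X^1-\tilde X^1)/2$ and $U_j=(X^j-\tilde X^j)/\sqrt2$. Then $T=(S,\ U_0U_0^\top-U_1U_1^\top)$ has mean $\theta$. The vector $(S,U_0,U_1)$ is Gaussian with covariance at most $\kappa I$. As a quadratic function of this vector, $f(b,W)=\ip bT$ has $V\le2|b|^2$. By \eqref{eq:mgf}, Assumption \ref{as:noise} holds with $v=8\kappa^2$.
\end{example}

\begin{example}[non-Gaussian noise]\label{ex:heavy}
Let $W$ have a Lebesgue density and mean $\theta\in\Theta$. If $W-\theta$ is sub-Gaussian with variance proxy $\sigma^2$, take $f=\ip bW$ and $v=\sigma^2$. If we know only that $\mathrm{Cov}(W)\preceq\sigma^2I$, take $f=\psi(\ip bW)$, where $\psi(x)=\mathrm{sign}(x)\log(1+|x|+x^2/2)$ is the influence function of Catoni \cite{Cat}. Since $e^{\pm\psi(x)}\le1\pm x+x^2/2$, the assumption holds with $v=\sigma^2+r^2$. In both cases the noise law is unknown and may depend on $\theta$.
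\end{example}

\begin{theorem}\label{thm:score}
Suppose Assumption \ref{as:noise} holds. Let $t>0$, $\varepsilon\in(0,1]$ and $m\ge32\max(vt,1)/\varepsilon$. There is an estimator $\hat\theta=\hat\theta(W_1,\dots,W_m)$ with values in $\conv\Theta$ such that, for every $P\in\mathcal P$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$ under i.i.d.\ sampling from $P$,
\[
\Gamma(\hat\theta,\theta(P))\ge\frac1{1+\varepsilon}\left\{\frac{\ell(t)-2\log(1/\delta')}{t}-r^2e^{-\varepsilon^2m/32}\right\}.
\]
\end{theorem}

The estimator is minimax over $\mathcal P$ for the loss $\exp\{-(1+\varepsilon)t\,\Gamma/2\}$. For our classifier we take $m\ge32$ and apply the theorem to Example \ref{ex:qda}, with $\varepsilon=1$ and $t=m/(32v)$.

\subsection{The scoring function}

Write $\hat\theta=(\hat\mu,B)$, so that $\|B\|\le\kappa$. Let $\bar X^j=\mu^j+e_j$ be the mean of $m$ fresh observations from class $j$. Our score, which tends to be large in class $0$, is
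\[
q(x)=\{\hat\mu+B^2(\bar X^0-\bar X^1)\}^\top x+(x-\bar X^0)^\top B(x-\bar X^1).
\]
Let $P_jq$ be its mean under $P_j$, with the training data held fixed. Since $P_jq=q(\mu^j)+\tr(B\Sigma^j)$,
\begin{equation}\label{eq:gap}
P_0q-P_1q=\ip{\hat\theta}{\theta}+|B\mu|^2+\xi,\qquad \xi=(e_0-e_1)^\top B^2\mu-(e_0+e_1)^\top B\mu .
\end{equation}
A large mean difference inflates the variance of the quadratic term by about $|B\mu|^2$. The term containing $B^2$ compensates by adding the same amount to the gap.

\subsection{The threshold}

Let $\bar q$ be the average score of the $m$ left-out class $0$ observations. Define
\[
y=\frac{\log(8/\delta)}m,\qquad \zeta=\sqrt\kappa\,\|B\|_F+\sqrt{2\kappa^3y},\qquad \widehat V=\|B\|_F^2+\big(|\nabla q(\bar X^0)|+2\zeta\big)^2,
\]
\begin{equation}\label{eq:classifier}
\widehat C_\alpha=\bar q-\omega(\widehat V,y)-\omega\{\widehat V,\log(1/\alpha)\},\qquad \hat\phi(x)=\mathbf 1\{q(x)<\widehat C_\alpha\}.
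\end{equation}

\begin{proposition}\label{prop:valid}
For every admissible pair, whether or not $\theta\in\Theta$, we have $\p\{R_0(\hat\phi)>\alpha\}\le\delta/4$.
\end{proposition}

\begin{proof}
Put $V_j=\|B\|_F^2+|\nabla q(\mu^j)|^2$. Given $B$, Gaussian concentration yields $|Be_j|\le\zeta$ with probability at least $1-\delta/8$. For $j=0$ this event implies $V_0\le\widehat V$, because $\nabla q(\mu^0)=\nabla q(\bar X^0)-2Be_0$. By \eqref{eq:bern}, $\bar q\le P_0q+\omega(V_0,y)$ with probability at least $1-\delta/8$. On both events, $\widehat C_\alpha\le P_0q-\omega\{V_0,\log(1/\alpha)\}$. Then \eqref{eq:bern} for a single observation gives $R_0(\hat\phi)\le\alpha$.
\end{proof}

\section{Theoretical analysis}

Our reference experiment is the white noise observation
\[
Y_u=\sqrt u\,\theta+G,\qquad G\sim\gamma,
\]
where $G$ takes values in the same space as $\theta$. For $\theta\sim\pi$, let $K_\pi(u)$ be the divergence of the law of $Y_u$ from $\gamma$.

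\subsection{Technical lemmas}

The first lemma relates $K_\pi$ to the energy. We do not claim it as new: its first part is classical, and its second part is a Kullback-Leibler counterpart of \cite[Theorem 2]{Blocks}. We include a short proof of the form we need.

\begin{lemma}\label{lem:energy}
For every prior $\pi$ on a compact set $\Theta$ and every $t>0$, we have $K_\pi(t)\le\log\mathcal E_t(\pi)$ and $K_\pi(2t)\ge\ell(t)$.
\end{lemma}

\begin{proof}
The likelihood ratio of $Y_t$ has second moment $\mathcal E_t(\pi)$ under $\gamma$, so Jensen's inequality gives the first claim.

Let $\pi_*$ minimize $\mathcal E_t$. Extend the inner product bilinearly to complex vectors, and define the entire function $g(z)=\int e^{\sqrt t\ip{\theta'}{z}}d\pi_*(\theta')$. Perturbing $\pi_*$ towards a point mass shows that $g(\sqrt t\,\theta)\ge e^{\ell(t)}$ for every $\theta\in\Theta$. Let $G'$ be an independent copy of $G$, and put $Z=(G+iG')/\sqrt2$. A Gaussian integral gives $\E|g(Z)|^2=e^{\ell(t)}$.

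The law of $Z$ is invariant under multiplication by complex numbers of modulus one. The function $w\mapsto\log|g(\sqrt t\,\theta+wZ)|$ is subharmonic on $\mathbb C$. Averaging over $|w|=1$ gives $\E\log|g(\sqrt t\,\theta+Z)|\ge\ell(t)$ for each $\theta\in\Theta$. Finally, $\sqrt t\,\theta+Z=(Y_{2t}+iG')/\sqrt2$. Inequality \eqref{eq:DV} with the test function $\log|g|^2$ gives $K_\pi(2t)\ge2\ell(t)-\ell(t)$.
\end{proof}

The next lemma converts a local exchange rate between observations and signal-to-noise ratio into a global one. It does not require the derivatives to vary slowly.

\begin{lemma}\label{lem:exchange}
Let $F_0,\dots,F_m$ be continuously differentiable on $[0,\infty)$, with $0\le F_j(u)\le ur^2/2$. Suppose that for some $c>0$ and $\eta_0,\dots,\eta_{m-1}\ge0$,
\[
F_{j+1}(u)\ge F_j(u)+cF_j'(u)-\eta_j\qquad(u>0,\ 0\le j<m).
\]
Then for all $u,h>0$,
\[
F_0(u)\le\sum_{j<m}\eta_j+hr^2e^{u/h}(1+c/h)^{-m}.
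\]
\end{lemma}

\begin{proof}
Put $a_j=\sum_{i=j}^{m-1}\eta_i$ and $w_j=\sup_{u\ge0}e^{-u/h}\{F_j(u)-a_j\}$. There is nothing to prove if $w_0\le0$. If $w_j>0$, the supremum is attained at some $u>0$, and there $F_j'(u)=\{F_j(u)-a_j\}/h$. At this point,
\[
F_{j+1}(u)-a_{j+1}\ge(1+c/h)\{F_j(u)-a_j\}.
\]
Hence $w_{j+1}\ge(1+c/h)w_j$. The claim follows because $w_m\le hr^2$.
\end{proof}

The last lemma adapts the Stein kernel bound on Fisher information in \cite{LNP} to Gaussian mixtures. It bounds an increase in divergence by what a slightly less noisy observation reveals about $\theta$.

\begin{lemma}\label{lem:stein}
Let $0<\bar s\le3/2$. Let $\theta=(\mu,A)$ have a compactly supported law, with $I+\bar sA\succ0$ on its support. For $0\le s\le\bar s$, let $X_s\mid\theta\sim\N(\sqrt s\,\mu,I+sA)$, and let $k(s)$ be the divergence of the marginal law of $X_s$ from $\gamma$. Then for $0\le s'<s''<\bar s$,
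\[
k(s'')-k(s')\le\frac98\cdot\frac{s''-s'}{\bar s-s''}\ \E\big|\E(\theta\mid X_{\bar s})\big|^2 .
\]
\end{lemma}

\begin{proof}
Fix $s\in(0,\bar s)$. Realize $X_s=\sqrt{s/\bar s}\,X_{\bar s}+\sqrt{1-s/\bar s}\,G$ with an independent $G\sim\gamma$. Write $(\bar\mu,\bar A)=\E(\theta\mid X_{\bar s})$, and let $p_s$ be the density of $X_s$ with respect to $\gamma$. For a smooth compactly supported vector field $w$, evaluated at $X_s$,
\begin{align*}
\E\ip{\nabla\log p_s}{w}&=\E\{\ip{X_s}{w}-\operatorname{div}w\}=\E\{\sqrt s\ip{\mu}{w}+s\tr(A\nabla w)\}\\
&=\E\{\sqrt s\ip{\bar\mu}{w}+s\tr(\bar A\nabla w)\}=\E\Big\langle\sqrt s\,\bar\mu+\frac{s\bar AG}{\sqrt{1-s/\bar s}},\,w\Big\rangle .
\end{align*}
The second equality is Gaussian integration by parts given $\theta$, and the last is integration by parts in $G$. Thus $\nabla\log p_s(X_s)$ is the conditional expectation, given $X_s$, of the vector in the last bracket. By de Bruijn's identity (A3) and Jensen's inequality,
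\[
k'(s)\le\frac12\Big(\E|\bar\mu|^2+\frac{s\bar s}{\bar s-s}\E\|\bar A\|_F^2\Big)\le\frac{9\,\E|(\bar\mu,\bar A)|^2}{8(\bar s-s)} .
\]
Integrate over $[s',s'']$.
\end{proof}

\subsection{Comparing a Gaussian sample with white noise}

Let $\theta=(\mu,A)\sim\pi$, and given $\theta$ let $X_1,\dots,X_n$ be i.i.d.\ $\N(\mu,I+A)$. Denote by $K^{\rm Q}_\pi(n)$ the divergence of their joint marginal law from $\gamma^{\otimes n}$.

\begin{theorem}\label{thm:compare}
Let $\Theta$ satisfy \eqref{eq:Theta}. There is a constant $C$, depending only on $\kappa$, such that for every prior $\pi$ on $\Theta$ and every $n\ge1$,
\begin{align}
K_\pi\{n/(16\kappa^2)\}&\le K^{\rm Q}_\pi(2n)+r^2e^{-n/6},\label{eq:cmp1}\\
K^{\rm Q}_\pi(n)&\le K_\pi(Cn)+r^2e^{-n}.\label{eq:cmp2}
\end{align}
\end{theorem}

The remainders are negligible once $n$ exceeds a multiple of $\log(2+r)$. For pure covariance structures, $r^2\le\kappa^2d$. The comparison therefore applies from $n$ of order $\log d$ onwards, although the sample covariance matrix then has very low rank.

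\begin{remark}
The remainder in \eqref{eq:cmp2} cannot be replaced by a constant. The reason is the heteroscedastic effect studied in \cite{CJJ}. Take $\kappa=3$, $\mu=0$ and $A=2\,\mathrm{diag}(\mathbf 1_S)$, where $S$ is a uniformly chosen set of $k=\lceil d^{0.4}\rceil$ coordinates. The largest coordinate of one observation is about $\sqrt{2.4\log d}$, against $\sqrt{2\log d}$ under $\gamma$. Hence $K^{\rm Q}_\pi(1)\to\infty$ as $d\to\infty$. On the other hand, $K_\pi(u)\le k^2e^{4u}/d\to0$ for $u\le0.04\log d$.
\end{remark}

\subsection{The sample size requirement}

\begin{theorem}\label{thm:main}
Let $\Theta$ satisfy \eqref{eq:Theta}, and let $\alpha,\beta\in(0,1/8]$ and $\delta\in(0,1/4]$. Put $L=\log\{1/(\alpha\beta)\}$ and $\Lambda=\log(e+r^2/L)$. There are constants $c,C>0$, depending only on $\kappa$, such that
\[
c\,\tau(cL)-C\Lambda\ \le\ N^*\ \le\ C\,\tau(CL)+C\Lambda .
\]
The upper bound is attained by the classifier \eqref{eq:classifier}. The lower bound remains true if (I) and (II) are required only when $P_1=\gamma$.
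\end{theorem}

Multiplying $L$ by a constant amounts to raising the two target errors to a constant power. The term $\Lambda$ is bounded when $r^2$ is of order $L$, and it is $O(\log d)$ when $r$ is polynomial in $d$.

Up to these allowances, not knowing the class $1$ distribution costs nothing in the worst case. That distribution has about $d^2/2$ free parameters, yet the classifier sees fewer observations from it than from class $0$. If $P_1$ is known, we can standardize it to $\gamma$. The theorem then covers every compact family of Gaussian class $0$ laws with relative eigenvalues in $[1/\kappa,\kappa]$. This includes families described through discriminant directions or precision matrices.

It is useful to compare Theorem \ref{thm:main} with the NP oracle inequality of \cite{TXWF}. That inequality is an upper bound for one sparse LDA classifier, under irrepresentability, margin and detection conditions. Its threshold is an order statistic, so it remains subject to \eqref{eq:umbrella}. Theorem \ref{thm:main} needs none of these conditions, and its lower bound applies to all classifiers. The criteria also differ. The oracle inequality concerns a vanishing excess type II error, whereas we ask for a prescribed type II error. The latter can be reached long before $\theta$ can be estimated accurately.

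\section{Consequences and an example}

\subsection{The role of normality}

Theorem \ref{thm:score} transfers any procedure designed for white Gaussian noise to unknown noise, with almost no loss of separation.

\begin{corollary}\label{cor:transfer}
Let $\Theta$ be compact with radius $r$. Suppose some procedure uses $n$ observations from $\N(\theta,I)$ and returns a unit vector $\hat w$ with $\p(\ip{\hat w}{\theta}\ge\rho)\ge1/2$ for all $\theta\in\Theta$, where $\rho>0$. Let $\mathcal P$ satisfy Assumption \ref{as:noise}, and let $\varepsilon,\delta\in(0,1/2]$. If
\[
m\ge\frac{C}{\varepsilon^2}\Big\{vn+\frac{v\log(1/\delta)}{\rho^2}+\log\frac r{\varepsilon\rho}\Big\}
\]
for a suitable universal constant $C$, then some unit vector $\tilde w$ computed from $m$ observations satisfies $\p\{\ip{\tilde w}{\theta(P)}\ge(1-\varepsilon)\rho\}\ge1-\delta$ for all $P\in\mathcal P$.
\end{corollary}

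\begin{proof}
Let $p_\theta$ be the likelihood ratio of the $n$ Gaussian observations against $\theta=0$, and let $H=\{\theta:\ip{\hat w}\theta\ge\rho\}$. For any prior $\pi$ and $t\ge n$,
\[
\mathcal E_t(\pi)=\E_0\iint p_\theta p_{\theta'}e^{(t-n)\ip\theta{\theta'}}d\pi\,d\pi\ge e^{(t-n)\rho^2}\,\E_0\Big(\int_Hp_\theta\,d\pi\Big)^2\ge\tfrac14e^{(t-n)\rho^2}.
\]
For the first inequality, restrict the integral to $H\times H$ and apply Jensen's inequality, noting that the mean of any law on $H$ has norm at least $\rho$. Hence $\ell(t)\ge(t-n)\rho^2-\log4$. Apply Theorem \ref{thm:score} with $\varepsilon/4$ in place of $\varepsilon$, with $\delta'=\delta$, and with $t=(4/\varepsilon)\{n+\rho^{-2}\log(4/\delta^2)\}$. The gain is at least $(1-\varepsilon/2)\rho^2/(1+\varepsilon/4)\ge(1-\varepsilon)^2\rho^2$. Take $\tilde w=\hat\theta/|\hat\theta|$.
\end{proof}

\begin{remark}
When $\Theta$ is a set of mean differences, the upper bound in Theorem \ref{thm:main} needs neither normality nor a common covariance. Let both classes have densities and be sub-Gaussian with a known variance proxy $\sigma^2$. Apply Theorem \ref{thm:score} to $W=X^0-X^1$, with $v=2\sigma^2$. Use the score $q(x)=\ip{\hat\theta}{x}/|\hat\theta|$ and the threshold $\bar q-\sigma\sqrt{2y}-\sigma\sqrt{2\log(1/\alpha)}$, and predict class $0$ if $\hat\theta=0$. Sub-Gaussian tail bounds give (I). They also give $R_1\le\beta$ whenever $\Gamma\ge16\sigma^2(L+y)$, outside an event of probability $\delta/8$. Step 2 in the proof of the upper bound then applies, with constants depending on $\sigma$.
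\end{remark}

\subsection{Computing the requirement}

The kernel $e^{t\ip{\theta}{\theta'}}$ is positive semidefinite, so $\mathcal E_t$ is convex in $\pi$. If a compact group of orthogonal maps acts transitively on $\Theta$, averaging shows that the invariant prior minimizes the energy. One moment generating function then gives both bounds in Theorem \ref{thm:main}.

\begin{example}[differential co-expression]
Let $\kappa=2$, $0<a\le1/2$ and $k\le d/4$. The classes have equal means. Their covariances differ by $\pm a$ on $k$ unknown disjoint pairs of features, and are otherwise equal and unknown. Signed permutations act transitively on this set, and $r^2=2ka^2$.

Under the uniform prior, $j$ given disjoint pairs are all selected with probability
\[
p_j=\frac{2^j\,k(k-1)\cdots(k-j+1)}{d(d-1)\cdots(d-2j+1)}\in\Big[\Big(\frac{2k}{ed^2}\Big)^j,\Big(\frac{8k}{d^2}\Big)^j\Big].
\]
The energy equals $\sum_j\binom kjp_j\{\cosh(2ta^2)-1\}^j$. Therefore
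\[
\ell(t)=k\log\big[1+p\{\cosh(2ta^2)-1\}\big]\quad\text{for some }p\in[2k/(ed^2),\,8k/d^2].
\]
Fix $\delta$, and let $ka^2$ exceed a sufficiently large multiple of $L$. Solving for $t$ shows that $\tau(cL)$ and $\tau(CL)$ are both of order
\[
\frac1{a^2}\log\Big(2+\frac{Ld^2}{a^2k^2}\Big).
\]
This is the class $0$ requirement, up to an additive $O\{\log(ka^2/L)\}$. It grows with $1/\alpha$ only through an iterated logarithm, whereas \eqref{eq:umbrella} grows linearly.
\end{example}

\section{Discussion}

For Gaussian classes with bounded spectra, the class $0$ sample size requirement is determined by the pairwise inner products within $\Theta$, up to the allowances in Theorem \ref{thm:main}. Differences in mean and differences in covariance enter in the same way.

The result has several limits. The estimator comes from a minimax theorem, and we give no efficient algorithm. The threshold uses the known bound $\kappa$. Because of the constant factor in $L$, the theorem does not describe targets very close to the type II error of the NP oracle. We do not know whether the term $\Lambda$ is needed in the upper bound. For heavy-tailed noise, Example \ref{ex:heavy} has $v=\sigma^2+r^2$, which matches the Gaussian sample size only when $r/\sigma$ is bounded. Whether finite variance suffices in general, at a logarithmic additive cost, remains open.

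\appendix

\section{Standard tools}

\begin{enumerate}
\item[(A1)] \emph{Variational inequality} \cite[Section 4.9]{BLM}. For probability measures $Q,P$ and a measurable function $g$ for which the expectations exist,
\begin{equation}\label{eq:DV}
\E_Qg\le\KL(Q\|P)+\log\E_Pe^g .
\end{equation}
\item[(A2)] \emph{Derivative of the white noise divergence} \cite{GSV}. Let $|\theta|\le r$, let $U$ be any side information, and let $G$ be independent of $(\theta,U)$. Put $F(u)=\E\,\KL\{\mathrm{law}(Y_u\mid U)\,\|\,\gamma\}$, which equals $u\E|\theta|^2/2-\mathcal I(\theta;Y_u\mid U)$. Then $F$ is convex and continuously differentiable, $F(0)=0$, and
\[
F'(u)=\tfrac12\E|\E(\theta\mid U,Y_u)|^2\le r^2/2 .
\]
\item[(A3)] \emph{De Bruijn's identity} for the Ornstein-Uhlenbeck flow \cite{LNP}. In the notation of Lemma \ref{lem:stein}, $k'(s)=\E|\nabla\log p_s(X_s)|^2/(2s)$.
\item[(A4)] \emph{Gaussian sets.} If $0<\gamma(E)<1$, then $x\mapsto\Phi^{-1}\{\gamma(E-x)\}$ is $1$-Lipschitz, by the Neyman-Pearson lemma. If $\gamma(E)\ge1/2$, then the points at distance at least $z$ from $E$ have measure at most $1-\Phi(z)$ \cite[Section 10.4]{BLM}.
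\item[(A5)] \emph{Minimax theorem} \cite{Fan}. Let $J$ be convex and lower semicontinuous in its first argument on a compact convex set, and concave in its second argument on a convex set. Then $\min\sup J=\sup\min J$.
\end{enumerate}

\section{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:score}]
Put $s=(1+\varepsilon)t$. By Markov's inequality, it suffices to find $\hat\theta$ with
\begin{equation}\label{eq:goal}
\sup_{P\in\mathcal P}\E_Pe^{-s\Gamma(\hat\theta,\theta(P))/2}\le\exp\Big[-\tfrac12\big\{\ell(t)-tr^2e^{-\varepsilon^2m/32}\big\}\Big].
\end{equation}

\emph{Step 1: reduction to a prior.} Let $\nu$ be a probability measure dominating $\mathcal P$. The estimators with values in $\conv\Theta$ form a closed, bounded and convex subset of $L^2(\nu^{\otimes m})$, which is weakly compact. For each $P$, the risk in \eqref{eq:goal} is convex in $\hat\theta$. It is norm continuous by bounded convergence, hence weakly lower semicontinuous. By (A5), it is enough to bound the Bayes risk for each finitely supported prior on $\mathcal P$.

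Fix such a prior. Let $\p$ be the joint law of $(P,W_1,\dots,W_m)$, and write $\theta=\theta(P)$ and $W^j=(W_1,\dots,W_j)$.

\emph{Step 2: a tilted law.} Let $\hat\theta$ minimize the strongly convex function
\[
b\mapsto\log\E_\p(e^{-s\ip b\theta}\mid W^m)+s|b|^2/2 .
\]
Let $Z=\E_\p e^{-s\Gamma(\hat\theta,\theta)/2}$ be its Bayes risk, and define $d\Q/d\p=Z^{-1}e^{-s\Gamma(\hat\theta,\theta)/2}$. The first-order condition says that $\hat\theta=\E_\Q(\theta\mid W^m)$. In particular, $\hat\theta\in\conv\Theta$. With $\bar M=\E_\Q|\hat\theta|^2$ we have $\E_\Q\Gamma=\bar M$, and hence
\begin{equation}\label{eq:Z}
-2\log Z=s\bar M+2\,\KL(\Q\|\p).
\end{equation}
From now on, all expectations and information quantities refer to $\Q$. The density $d\Q/d\p$ is bounded, so the quantities below are finite. Put
\[
D_j=\E\,\KL\{\mathrm{law}(W_{j+1}\mid P,W^j)\,\|\,P\}.
\]
The chain rule gives $\sum_{j<m}D_j\le\KL(\Q\|\p)$.

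\emph{Step 3: the value of one observation.} Adjoin $Y_u=\sqrt u\,\theta+G$, with $G$ independent of $(P,W^m)$. Let $F_j(u)=\E\,\KL\{\mathrm{law}(Y_u\mid W^j)\,\|\,\gamma\}$. Fix $j<m$ and $u>0$, and write
\[
M=\E|\E(\theta\mid W^j,Y_u)|^2=2F_j'(u),\qquad J=\mathcal I(Y_u;W_{j+1}\mid W^j)=F_{j+1}(u)-F_j(u).
\]
Let $\lambda=2s/m$. The condition on $m$ gives $v\lambda\le\varepsilon/8$. Put $b=\lambda\E(\theta\mid W^j,Y_u)$, which lies in $\lambda\conv\Theta$. We bound $\E f(b,W_{j+1})$ in two ways.

Given $(P,W^j)$, the variables $Y_u$ and $W_{j+1}$ are independent. Apply \eqref{eq:DV} conditionally on $(P,W^j,Y_u)$, with reference law $P$ and the minus sign in Assumption \ref{as:noise}. Since $\E\ip b\theta=\lambda M$,
\begin{equation}\label{eq:first}
\E f(b,W_{j+1})\ge\lambda M-v\lambda^2M/2-D_j .
\end{equation}

Next draw $Y'$ from the conditional law of $Y_u$ given $W^{j+1}$, independently of everything else given $W^{j+1}$. Let $b'$ be the same function of $(W^j,Y')$ as $b$ is of $(W^j,Y_u)$. The pairs $(W^{j+1},Y')$ and $(W^{j+1},Y_u)$ have the same law. Hence $\E f(b',W_{j+1})=\E f(b,W_{j+1})$ and $\E|b'|^2=\lambda^2M$. Given $W^m$, the variable $Y'$ is independent of $P$, so
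\[
\E\ip{b'}\theta=\E\ip{b'}{\hat\theta}\le\lambda(M+\bar M)/2 .
\]
Moreover,
\begin{align*}
\E\,\KL\{\mathrm{law}(W_{j+1}\mid P,W^j,Y')\,\|\,P\}&=D_j+\mathcal I(Y';W_{j+1}\mid P,W^j)\\
&\le D_j+\mathcal I\{Y';(P,W_{j+1})\mid W^j\}=D_j+J,
\end{align*}
because $\mathcal I(Y';P\mid W^{j+1})=0$. Apply \eqref{eq:DV} conditionally on $(P,W^j,Y')$, now with the plus sign in Assumption \ref{as:noise}. This gives
\begin{equation}\label{eq:second}
\E f(b,W_{j+1})\le\lambda(M+\bar M)/2+v\lambda^2M/2+D_j+J .
\end{equation}
Together, \eqref{eq:first} and \eqref{eq:second} yield
\[
F_{j+1}(u)\ge F_j(u)+cF_j'(u)-\eta_j,\qquad c=\lambda(1-2v\lambda),\quad\eta_j=\lambda\bar M/2+2D_j .
\]
The numbers $\eta_j$ do not depend on $u$. By \eqref{eq:Z}, their sum is at most $-2\log Z$.

\emph{Step 4: the exchange.} The $\Q$-law of $\theta$ is a prior on $\Theta$, so $F_0(2t)\ge\ell(t)$ by Lemma \ref{lem:energy}. Apply Lemma \ref{lem:exchange} with $u=2t$ and $h=4\lambda/\varepsilon$. We have $h\le16t/(\varepsilon m)\le t$, $c\ge\lambda(1-\varepsilon/4)$ and $c/h\le\varepsilon/4$. Using $\log(1+x)\ge x(1-x/2)$,
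\[
m\log(1+c/h)\ge\frac{2t}h(1+\varepsilon)\Big(1-\frac\varepsilon4\Big)\Big(1-\frac\varepsilon8\Big)\ge\frac{2t}h\Big(1+\frac\varepsilon4\Big)\ge\frac{2t}h+\frac{\varepsilon^2m}{32}.
\]
Therefore $\ell(t)\le-2\log Z+tr^2e^{-\varepsilon^2m/32}$, which is the required bound on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:compare}]
\emph{Inequality \eqref{eq:cmp1}.} Let $v=8\kappa^2$. Let $\Psi_j(u)$ be the divergence of the law of $(X_1,\dots,X_{2j},Y_u)$ from the standard Gaussian law. For the next two observations $X,\tilde X$, the statistic
\[
T=\big((X+\tilde X)/2,\ (X-\tilde X)(X-\tilde X)^\top/2-I\big)
\]
has conditional mean $\theta$. If $X$ and $\tilde X$ are standard Gaussian, \eqref{eq:mgf} gives $\log\E e^{\ip bT}\le v|b|^2/2$ for $b\in v^{-1}\conv\Theta$. Use the chain rule and \eqref{eq:DV} with $b=v^{-1}\E(\theta\mid X_1,\dots,X_{2j},Y_u)$. By (A2), this gives $\Psi_{j+1}\ge\Psi_j+\Psi_j'/v$.

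Now apply Lemma \ref{lem:exchange} with $F_j=\Psi_j-\Psi_j(0)$, $\eta_j=\Psi_{j+1}(0)-\Psi_j(0)$, $m=n$, $c=h=1/v$ and $u=n/(2v)$. The $\eta_j$ sum to $K^{\rm Q}_\pi(2n)$, and $e^{n/2}2^{-n}\le e^{-n/6}$.

\medskip
\emph{Inequality \eqref{eq:cmp2}.} We allow each observation to take one of a sequence of noise levels. Put
\[
s_0=0,\qquad s_i=1+\frac{1-2^{1-i}}{2\kappa}\quad(i\ge1).
\]
Then $s_i\le3/2$, and $I+s_iA\succeq(2\kappa)^{-1}I$ on $\Theta$. Also $(s_i-s_{i-1})/(s_{i+1}-s_i)\le4\kappa$ for all $i\ge1$.

For a vector $\mathbf i=(i_1,\dots,i_n)$ of nonnegative integers, let $X_j\sim\N(\sqrt{s_{i_j}}\,\mu,\ I+s_{i_j}A)$, independently given $\theta$. Let $\Psi(\mathbf i,u)$ be the divergence of the law of $(X_1,\dots,X_n,Y_u)$ from the standard Gaussian law. Then
\[
\Psi(\mathbf 0,u)=K_\pi(u),\qquad\Psi(\mathbf 1,0)=K^{\rm Q}_\pi(n).
\]
The function $\Psi$ is nondecreasing in each $i_j$ by data processing, and convex in $u$ by (A2). By convexity of the divergence, $\Psi(\mathbf i,u)-ur^2/2$ is bounded above uniformly in $(\mathbf i,u)$.

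Suppose $i_j\ge1$. Let $\mathbf i^+$ and $\mathbf i^-$ be obtained by raising and lowering $i_j$ by one. Condition on $Y_u$ and on all observations except the $j$th, and apply Lemma \ref{lem:stein} to the posterior law of $\theta$, with $\bar s=s_{i_j+1}$. The chain rule and (A2) give
\begin{equation}\label{eq:level}
\Psi(\mathbf i,u)-\Psi(\mathbf i^-,u)\le9\kappa\,\partial_u\Psi(\mathbf i^+,u).
\end{equation}

Let $h=100\kappa$, $u_0\ge h$ and $a=K_\pi(u_0)$. We may assume that $K^{\rm Q}_\pi(n)>a$. The function
\[
(\mathbf i,u)\mapsto2^{-(i_1+\dots+i_n)}e^{-u/h}\{\Psi(\mathbf i,u)-a\}
\]
is continuous in $u$ and tends to zero at infinity. It therefore has a maximizer $(\mathbf i,u)$, with value at least $2^{-n}\{K^{\rm Q}_\pi(n)-a\}>0$. Put $D=\Psi(\mathbf i,u)-a$.

We claim that $\mathbf i=\mathbf0$. Suppose instead that $i_j\ge1$ for some $j$. Maximality gives $\Psi(\mathbf i^+,u+h)-a\le2eD$. By convexity and monotonicity,
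\[
h\,\partial_u\Psi(\mathbf i^+,u)\le\Psi(\mathbf i^+,u+h)-\Psi(\mathbf i,u)\le(2e-1)D\le5D .
\]
Then \eqref{eq:level} gives $\Psi(\mathbf i^-,u)-a\ge0.55D$. The weight at $\mathbf i^-$ is twice the weight at $\mathbf i$, so this contradicts maximality.

Hence $\mathbf i=\mathbf0$. Since $K_\pi(u)>a=K_\pi(u_0)$, we have $u>u_0$. Consequently
\[
K^{\rm Q}_\pi(n)-K_\pi(u_0)\le2^ne^{-u/h}ur^2/2\le2^ne^{-u_0/h}u_0r^2/2 .
\]
Take $u_0=Cn$, with $C$ large enough in terms of $h$. The right side is then at most $r^2e^{-n}$ for all $n\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
Property (I) follows from Proposition \ref{prop:valid}. The constants $C_1,C_2,\dots$ below depend only on $\kappa$.

\emph{Step 1: a large gain gives power.} Given $B$, the variable $\xi$ in \eqref{eq:gap} is centered Gaussian with variance at most $8\kappa^3|B\mu|^2/m$. Each of the following four events has probability at least $1-\delta/8$:
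\[
|Be_0|\le\zeta,\qquad|Be_1|\le\zeta,\qquad\xi\ge-4|B\mu|\sqrt{\kappa^3y},\qquad\bar q\ge P_0q-\omega(V_0,y).
\]
Assume that they all hold and that $\Gamma=\Gamma(\hat\theta,\theta)\ge L+y$. Put $S=\Gamma+|\hat\theta|^2+|B\mu|^2$. Since $\ip{\hat\theta}\theta=(\Gamma+|\hat\theta|^2)/2$, equation \eqref{eq:gap} gives
\[
P_0q-P_1q\ge S/2-4\sqrt{\kappa^3Sy}.
\]
We have $\nabla q(x)=\hat\mu+B^2(\bar X^0-\bar X^1)+B(2x-\bar X^0-\bar X^1)$. For $x\in\{\mu^0,\mu^1,\bar X^0\}$ it follows that
\[
|\nabla q(x)|\le|\hat\mu|+(\kappa+1)(|B\mu|+2\zeta).
\]
Thus $V_0$, $V_1$ and $\widehat V$ are at most $C_1S$. By \eqref{eq:classifier} and $L+y\le S$,
\[
\widehat C_\alpha-P_1q-\omega\{V_1,\log(1/\beta)\}\ge S/2-C_2\sqrt{S(L+y)} .
\]
The right side is nonnegative if $\Gamma\ge C_3(L+y)$, where $C_3=\max(1,4C_2^2)$. In that case \eqref{eq:bern} gives $R_1(\hat\phi)\le\beta$.

\emph{Step 2: the gain is large.} Let $C_4=2C_3+3$, assume $\tau(C_4L)<\infty$, and take
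\[
m=\big\lceil32\max\{vC_4\,\tau(C_4L),\ \Lambda\}\big\rceil,\qquad t=m/(32v).
\]
Then $t/C_4\ge\tau(C_4L)$. Monotonicity of $\ell(t)/t$ gives
\[
\ell(t)/t\ge C_4L+C_4\log(1/\delta)/t .
\]
We also have $r^2e^{-m/32}\le L$. Since $\delta\le1/4$, we have $2\log(2/\delta)\le3\log(1/\delta)$ and $y\le\log(1/\delta)/t$. Theorem \ref{thm:score} with $\varepsilon=1$ and $\delta'=\delta/2$ now gives $\Gamma\ge C_3(L+y)$ with probability at least $1-\delta/2$. With Step 1, this proves (II) for $N_0=4m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
Suppose a procedure with $N_0$ class $0$ observations satisfies (I) and (II) when $P_1=\gamma$. We build from it a test of $\theta=0$ with a very small level, and then apply Theorem \ref{thm:compare}. The constants $c_i,C_i$ depend only on $\kappa$.

\emph{Step 1: simulating the procedure.} Let $s=1+1/(2\kappa)$. Observe $n=N_0+k$ independent copies of $\tilde X\sim\N(\sqrt s\,\mu,I+sA)$, where $\theta\in\Theta\cup\{0\}$. For an independent $G\sim\gamma$, the vector $s^{-1/2}\tilde X+\sqrt{1-1/s}\,G$ has law $P_0=\N(\mu,I+A)$. Transform the first $N_0$ copies in this way, simulate the class $1$ sample from $\gamma$, and obtain $\hat\phi$. Define
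\[
g(x)=\p_G\big\{\hat\phi\big(s^{-1/2}x+\sqrt{1-1/s}\,G\big)=0\big\},\qquad H=\{x:g(x)\ge1-2\alpha\}.
\]

If $R_0(\hat\phi)\le\alpha$, Markov's inequality shows that a fresh $\tilde X$ lies in $H$ with probability at least $1/2$. If $R_1(\hat\phi)\le\beta$, it shows that $\gamma(g\le2\beta)\ge1/2$. In the latter case, either $g\equiv0$ and $H$ is empty, or $\Phi^{-1}\circ g$ is $\sqrt{2\kappa}$-Lipschitz by (A4). The second part of (A4) then gives
\[
\gamma(H)\le1-\Phi(z),\qquad z=\frac{\Phi^{-1}(1-2\alpha)+\Phi^{-1}(1-2\beta)}{\sqrt{2\kappa}} .
\]
Since $\alpha,\beta\le1/8$, we have $z^2\ge c_1L$.

\emph{Step 2: the test.} Let $E$ be the event that $R_1(\hat\phi)\le\beta$ and at least half of the last $k$ copies lie in $H$. This event is observable because $P_1$ is known. For $\theta\in\Theta$, properties (I) and (II) give $\p(E)\ge(1-2\delta)/2\ge1/4$.

For $\theta=0$ the classes coincide, so $R_1(\hat\phi)\le\beta$ forces $R_0(\hat\phi)\ge1-\beta>\alpha$. By (I), this has probability at most $\delta$. Chernoff's bound then gives
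\[
\p(E)\le\delta\,\big[4\Phi(z)\{1-\Phi(z)\}\big]^{k/2}\le\delta e^{-kz^2/4}.
\]
The last step uses $\{2\Phi(z)-1\}^2\ge1-e^{-z^2/2}$, which holds because the square $[-z,z]^2$ contains the disc of radius $z$.

Let $\pi$ be any prior on $\Theta$, and let $\tilde\pi$ be its image under $(\mu,A)\mapsto(\sqrt s\,\mu,sA)$. Data processing for the indicator of $E$ yields
\begin{equation}\label{eq:lowKL}
K^{\rm Q}_{\tilde\pi}(n)\ge\tfrac14\{\log(1/\delta)+c_1kL/4\}-\log2 .
\end{equation}

\emph{Step 3: passing to the energy.} The support of $\tilde\pi$ satisfies \eqref{eq:Theta} with $2\kappa$ in place of $\kappa$, and has radius at most $3r/2$. Also $K_{\tilde\pi}(u)\le K_\pi(s^2u)$ by data processing: shrink the mean coordinates by $s^{-1/2}$ and add noise to restore unit variance. By \eqref{eq:cmp2} and Lemma \ref{lem:energy}, there is $C_5$ such that, with $t=C_5n$,
\[
K^{\rm Q}_{\tilde\pi}(n)\le\log\mathcal E_t(\pi)+3r^2e^{-n}.
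\]
Take $k=N_0+\lceil C_6\Lambda\rceil$, where $C_6\ge1$ is large enough that $c_1kL/32\ge3L+\log2$. Then $r^2e^{-n}\le L$ and $n\le2k$. Combine the last display with \eqref{eq:lowKL} and minimize over $\pi$ to get
\[
\ell(t)\ge\tfrac14\log(1/\delta)+c_1kL/32\ge\tfrac14\log(1/\delta)+c_2tL .
\]
Since $\ell(4t)\ge4\ell(t)$, we conclude that $\tau(c_2L)\le4t\le C_7(N_0+\Lambda)$. This is the lower bound, because $\tau$ is nondecreasing.
\end{proof}

\end{document}
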